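# Pointwise estimation on anisotropic Hölder spaces in unknown smooth coordinates: the price of partial adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal observed in Gaussian white noise of level $\varepsilon$ is to be estimated at a point. Klutchnikoff showed that if the signal is anisotropic Hölder along the axes and only its effective smoothness $\gamma$ is known, the minimax rate is $(\varepsilon^2\ln\ln 1/\varepsilon)^{\gamma/(2\gamma+1)}$. We let the coordinates be unknown and curvilinear as well. The signals and the smoothness indices are bounded, and the coordinate maps and their inverses have sufficiently many uniformly bounded derivatives. For an arbitrary family of pairs (smoothness, coordinates) with effective smoothness $\gamma$, we prove that the minimax rate is $(\varepsilon^2(1+\ln N))^{\gamma/(2\gamma+1)}$, where $N$ counts the essentially different smoothing windows at the point of estimation. It follows that the iterated logarithm persists on an infinite-dimensional family of coordinate systems, defined by finitely many conditions on derivatives at that point. A connected set of coordinate systems that contains the original one and leaves this family costs a full logarithm.

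## 1 Introduction

### 1.1 Statistical model

On a unit cube of $\mathbb R^d$, $d\ge2$, we observe
$$X_\varepsilon(du)=f(u)\,du+\varepsilon W(du),$$
where $W$ is a standard Gaussian white noise. We estimate $f$ at an interior point of the cube, which we take as the origin. We write $|z|$ for the maximum norm of a vector and $|A|$ for the Lebesgue measure of a set.

For $\beta\in(0,\infty)^d$, put $m_i=\lceil\beta_i\rceil-1$ and $1/\bar\beta=\sum_i1/\beta_i$. The class $H(\beta,L)$ consists of the continuous $F:\mathbb R^d\to\mathbb R$ such that
$$|\partial_i^{m_i}F(u+ve_i)-\partial_i^{m_i}F(u)|\le L|v|^{\beta_i-m_i}\qquad(u\in\mathbb R^d,\ v\in\mathbb R,\ 1\le i\le d).$$
We fix $L>0$, $b\in(0,\infty)^d$ and $0<\gamma<\bar b$, and we set
$$\mathcal B(\gamma)=\Big\{\beta\in\prod_i(0,b_i]:\bar\beta=\gamma\Big\},\qquad b^*=\max_ib_i,\qquad\gamma_1=\min(\gamma,1).$$

### 1.2 Our goal

Klutchnikoff [7, Theorem 1] proved that the minimax rate on $\bigcup_{\beta\in\mathcal B(\gamma)}H(\beta,L)$ is $(\varepsilon^2\ln\ln1/\varepsilon)^{\gamma/(2\gamma+1)}$. In that theorem the directions of anisotropy are known and constant. Our goal is to find the rate under arbitrary partial knowledge of the indices and of the directions, which may vary from point to point.

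Fix an integer $s>b^*/\gamma_1$, so that $s\ge2$, and a number $\Lambda\ge1$. A *chart* is a $C^s$ diffeomorphism $\Phi$ of $\mathbb R^d$ with $\Phi(0)=0$, such that all partial derivatives of orders $1,\dots,s$ of $\Phi$ and $\Phi^{-1}$ are bounded by $\Lambda$. Let $\mathcal D$ be the set of charts. For any nonempty $\Theta\subset\mathcal B(\gamma)\times\mathcal D$, define
$$\Sigma(\Theta)=\{F\circ\Phi:\ (\beta,\Phi)\in\Theta,\ F\in H(\beta,L),\ \|F\|_\infty\le Q\}.$$
Throughout, $0<Q<\infty$, except that $Q=\infty$ is allowed when all charts in $\Theta$ are linear.

The *window* of $\theta=(\beta,\Phi)$ at level $\eta\in(0,1)$ is
$$\Omega_\theta(\eta)=\Phi^{-1}(B_\beta),\qquad B_\beta=\prod_i[-h_i,h_i],\qquad h_i=\eta^{1/\beta_i}.$$
Two parameters are *$\eta$-separated* if
$$|\Omega_\theta(\eta)\cap\Omega_{\theta'}(\eta)|\le\tfrac12|\Omega_\theta(\eta)\cup\Omega_{\theta'}(\eta)|.$$
Let $N_\Theta(\eta)$ be the largest cardinality of a pairwise $\eta$-separated subset of $\Theta$. With $\tilde\eta_\varepsilon=\varepsilon^{2\gamma/(2\gamma+1)}$, the *price* and the *rate* of $\Theta$ are
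$$\ell_\varepsilon(\Theta)=1+\ln N_\Theta(\tilde\eta_\varepsilon),\qquad\eta_\varepsilon(\Theta)=\big(\varepsilon^2\ell_\varepsilon(\Theta)\big)^{\gamma/(2\gamma+1)}.$$

### 1.3 Result

**Theorem 1.** *Let $q\ge1$. There are $c,C,\varepsilon_0>0$ such that, for every nonempty $\Theta\subset\mathcal B(\gamma)\times\mathcal D$ and every $\varepsilon\le\varepsilon_0$, the estimator $\hat f_\Theta$ of Section 2 satisfies*
$$\sup_{f\in\Sigma(\Theta)}\mathbb E_f\Big[\big(\eta_\varepsilon(\Theta)^{-1}|\hat f_\Theta-f(0)|\big)^q\Big]\le C,\tag{U.B.}$$
*and, with the infimum taken over all estimators,*
$$\inf_{\tilde f}\sup_{f\in\Sigma(\Theta)}\mathbb E_f\Big[\big(\eta_\varepsilon(\Theta)^{-1}|\tilde f-f(0)|\big)^q\Big]\ge c.\tag{L.B.}$$
*The constants depend only on $d,b,\gamma,L,Q,s,\Lambda,q$ and the position of the point in the cube. In particular, $\Theta$ may depend on $\varepsilon$.*

We can now say how far the iterated logarithm extends. Fix a reference chart $\Phi^0$. For a multi-index $\alpha$, put $|\alpha|_\beta=\sum_j\alpha_j/\beta_j$. A chart $\Phi$ is *$\beta$-compatible* with $\Phi^0$ if, for every $i$,
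$$\partial^\alpha\big(\Phi_i\circ(\Phi^0)^{-1}\big)(0)=0\qquad\text{whenever }|\alpha|_\beta<1/\beta_i.$$
These are finitely many conditions, all of order less than $s$. Let $\Theta^*(\Phi^0)$ be the set of pairs $(\beta,\Phi)\in\mathcal B(\gamma)\times\mathcal D$ that satisfy them. We call a set of charts *connected* if the set of their Taylor polynomials of degree $s-1$ at $0$ is connected.

**Theorem 2.** *As $\varepsilon\to0$, the following hold.*

*(i) If $\mathcal B(\gamma)\times\{\Phi^0\}\subset\Theta\subset\Theta^*(\Phi^0)$, then $\ell_\varepsilon(\Theta)\asymp\ln\ln1/\varepsilon$, uniformly in $\Theta$ and $\Phi^0$.*

*(ii) Let $\beta\in\mathcal B(\gamma)$, and let $\mathcal C$ be a connected set of charts containing $\Phi^0$ and a chart that is not $\beta$-compatible with $\Phi^0$. If $\Theta\supset\{\beta\}\times\mathcal C$, then $\ell_\varepsilon(\Theta)\asymp\ln1/\varepsilon$, with constants that may depend on $\beta$ and $\mathcal C$.*

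**Corollary 1.** *Let $0\le k<s$ be an integer, and let $\Theta$ consist of all $(\beta,\Phi)\in\mathcal B(\gamma)\times\mathcal D$ with $\Phi(z)=z+O(|z|^{k+1})$ at $0$. The price is of order $\ln\ln1/\varepsilon$ if*
$$\max_{i\ne j}\ b_j\Big(\frac1{b_i}+\frac1\gamma-\frac1{\bar b}\Big)\le k+1,$$
*and of order $\ln1/\varepsilon$ otherwise.*

For example, let $d=2$ and $b=(2,2)$, and suppose that only the differential of the chart at the point is known ($k=1$). The price is an iterated logarithm for $2/3\le\gamma<1$ and a full logarithm for $\gamma<2/3$.

**Corollary 2.** *For any collection of sets $\Theta$ that is totally ordered by inclusion, a single estimator satisfies (U.B.) for all of them.*

Thus one estimator is rate-optimal both on $\Sigma(\Theta^*(\Phi^0))$ and on $\Sigma(\mathcal B(\gamma)\times\mathcal D)$.

**Remark 1.** The theorem of [7] is the case $\Theta=\mathcal B(\gamma)\times\{\mathrm{id}\}$, $Q=\infty$. Since $N_{\Theta\cup\Theta'}\le N_\Theta+N_{\Theta'}$, its rate also holds on a union of $(\ln1/\varepsilon)^{O(1)}$ sets $\Theta^*(\Phi^0)$ with unrelated reference charts. Disconnected families give the intermediate prices $(\ln1/\varepsilon)^a$, $0<a<1$; see Section 5.4.

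**Remark 2.** Goldenshluger and Lepski [3] recover the upper bound of [7] from a general selection rule, which also handles rotated kernels. Their condition (K1) requires the smoothing operators to commute, and this fails in general for two curvilinear charts. Serdyukova [10] proves, in regression, a lower bound with a full logarithm for an unknown orthonormal frame. Theorem 2(ii) extends this phenomenon in white noise. Juditsky, Lepski and Tsybakov [5] treat a univariate function composed with an unknown smooth function, under sup-norm loss.

Cai and Low [2] and Juditsky and Nemirovski [6] reduce estimation on a finite union of convex sets to pairwise problems, up to a factor that grows with the number of sets. In the present problem we bound the pairwise risks and determine the order of that factor.

**Remark 3.** We do not identify sharp constants, and we do not claim that the condition on $s$ is minimal.

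## 2 Procedure

### 2.1 Notations and tools

The constants $c,C>0$ may change from line to line and have the dependence stated in Theorem 1. Levels $\eta$ are always below a small constant. "Taylor polynomial" means degree $s-1$ at the origin, unless stated otherwise. Put
$$V=|B_\beta|=2^d\eta^{1/\gamma},\qquad r=\eta^{1/b^*},\qquad\kappa=s/b^*-1/\gamma_1>0.$$
Since $\gamma<\beta_i\le b^*$, we have
$$h_i\le r,\qquad r^s\le\eta^\kappa h_i,\qquad r^{s\gamma_1}\le\eta.\tag{1}$$
Write $\Omega_\theta=\Omega_\theta(\eta)$ and $\rho_\theta(z)=\max\{1,\max_i|\Phi_i(z)|/h_i\}$. Jacobians of charts are bounded above and below, so
$$|\Omega_\theta|\asymp V,\qquad|\{\rho_\theta\le R\}|\le CR^dV\quad(R\ge1).\tag{2}$$
In particular, the windows of two parameters that are not separated intersect in measure at least $cV$.

We use four classical results. Below, $\xi(g)=\int g\,dW$.

**(T1)** (Brudnyi–Ganzburg [1].) If $B\subset\mathbb R^d$ is a convex body, $E\subset B$ has positive measure, and $P$ is a polynomial of degree at most $s$, then $\sup_B|P|\le(4d|B|/|E|)^s\sup_E|P|$.

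**(T2)** ([11, Section 2.6].) Let $\mathcal S$ be the class of sets $\{|P_1|\le1,\dots,|P_d|\le1\}$ in $\mathbb R^d$ or in $\mathbb R^{2d}$, where the $P_i$ are polynomials of degree at most $s$. It is a Vapnik–Chervonenkis class. Hence, for every probability measure $\mu$ and every $\tau\in(0,1]$, a subfamily with pairwise distances $\mu(S\triangle S')\ge\tau$ has at most $C\tau^{-C}$ members.

**(T3)** (Dudley's and Borell's inequalities [11, Corollary 2.2.8 and Proposition A.2.1].) Let $\mathcal G\subset L^2$ be finite, with norms at most $\sigma$ and packing numbers $M(\tau)$. Then $Z_{\mathcal G}=\max_{g\in\mathcal G}|\xi(g)|$ satisfies
$$\mathbb EZ_{\mathcal G}\le C\int_0^\sigma\sqrt{1+\ln M(\tau)}\,d\tau,\qquad\mathbb P(Z_{\mathcal G}>\mathbb EZ_{\mathcal G}+\sigma v)\le2e^{-v^2/2}\quad(v\ge0).$$
By a union bound, if $\mathcal G=\bigcup_{j\le n}\mathcal G_j$, then $\mathbb EZ_{\mathcal G}\le\max_j\mathbb EZ_{\mathcal G_j}+C\sigma\sqrt{1+\ln n}$.

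**(T4)** (Hall [4].) The integral group ring of a polycyclic group is left Noetherian. This applies to every subgroup of a finitely generated nilpotent group.

The next lemma describes the geometry of the windows. All lemmas are proved in the appendices.

**Lemma 1.** *Let $\theta^0\in\mathcal B(\gamma)\times\mathcal D$, $0<\delta\le1\le\lambda$ and $\eta/\lambda\le\eta'\le\lambda\eta$.*

*(a) If $|\Omega_\theta\cap\Omega_{\theta^0}|\ge\delta V$, then $\rho_{\theta^0}\le C\delta^{-s}\rho_\theta^{ds}$ on $\mathbb R^d$.*

*(b) An $\eta'$-separated family has at most $C(\lambda/\delta)^C$ members $\theta$ with $|\Omega_\theta\cap\Omega_{\theta^0}|\ge\delta V$.*

*(c) We have $N_\Theta(\eta)\le C\eta^{-C}$ and $N_\Theta(\eta')\le C\lambda^CN_\Theta(\eta)$.*

From here to the end of Section 4, we take $\eta=\eta_\varepsilon(\Theta)$, $\ell=\ell_\varepsilon(\Theta)$ and $N=N_\Theta(\eta)$. By Lemma 1(c), $\ell\le C\ln1/\varepsilon$, so $\eta\to0$ uniformly in $\Theta$. Since $1\le\eta/\tilde\eta_\varepsilon\le\ell$, the same lemma gives $|1+\ln N-\ell|\le C+C\ln\ell$. Both $\ell$ and $1+\ln N$ are at least $1$. Therefore
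$$\eta^2V=2^d\varepsilon^2\ell,\qquad c\ell\le1+\ln N\le C\ell.\tag{3}$$

### 2.2 Collection of kernel estimators

To each pair of parameters we attach one kernel whose bias is small under either of them. It comes from a common multiple of two finite difference operators.

Let $\mathbb F$ be the free group on $\mathsf x,\mathsf y$, with lower central series $\mathbb F_1=\mathbb F$, $\mathbb F_{k+1}=[\mathbb F,\mathbb F_k]$. The *degree* of a word is the sum of its exponents. Let $\mathcal N\subset\mathbb Z[\mathbb F]$ be the additive span of the elements $wv-w$ with $w\in\mathbb F$ and $v\in\mathbb F_s$. Put $m=d\lceil b^*\rceil$.

**Lemma 2.** *There are a finite set $\mathcal W$ of words of nonzero degree, integers $a_w$, and $\mathsf p,\mathsf p'\in\mathbb Z[\mathbb F]$ such that*
$$\mathsf c:=1-\sum_{w\in\mathcal W}a_ww\ \equiv\ \mathsf p\,(\mathsf x-1)^m\ \equiv\ \mathsf p'(\mathsf y-1)^m\pmod{\mathcal N}.$$

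We fix these two identities once and for all. They involve finitely many words and depend only on $m$ and $s$.

Let $\theta=(\beta,\Phi)$, $\theta'=(\beta',\Psi)$ and $x,y\in\mathbb R^d$. Define a right action of $\mathbb F$ on $\mathbb R^d$ by
$$z\cdot\mathsf x=\Phi^{-1}(\Phi(z)+x),\qquad z\cdot\mathsf y=\Psi^{-1}(\Psi(z)+y).$$
Then $\mathbb Z[\mathbb F]$ acts on functions from the left by $(wf)(z)=f(z\cdot w)$.

For a fixed word $w$, the map $(z,x,y)\mapsto z\cdot w$ vanishes at the origin. Its derivatives of orders $1,\dots,s$ are bounded uniformly in the charts. So, for a suitable constant $C_0$, the cube $U=[-C_0r,C_0r]^d$ contains all windows and all points $0\cdot w$ with $w\in\mathcal W$ and $|x|,|y|\le r$. For small $\varepsilon$, it lies in the observation cube.

Now take $x$ and $y$ independent and uniform on $B_\beta$ and $B_{\beta'}$. For $w\in\mathcal W$, let $K_w^{\theta,\theta'}$ be the density of $0\cdot w$. It exists and is bounded, by Lemma 4 below. Put
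$$K^{\theta,\theta'}=\sum_{w\in\mathcal W}a_wK_w^{\theta,\theta'},\qquad\hat f_{\theta,\theta'}=\int K^{\theta,\theta'}(u)\,X_\varepsilon(du).$$

### 2.3 Definition of our procedure

Partition $\Theta$ into at most $C\eta^{-C}$ cells. Within a cell, each $1/\beta_i$ varies by at most $1/\ln(1/\eta)$, and each coefficient of the Taylor polynomial of $\Phi$ varies by at most $r^s$. Let $\Theta_\eta\subset\Theta$ contain one representative of each cell. If $(\beta,\Phi)$ represents $(\beta^f,\Phi^f)$, then
$$B_\beta\subset eB_{\beta^f},\qquad\sup_U|\Phi-\Phi^f|\le Cr^s.\tag{4}$$
Our estimator is
$$\hat f_\Theta=\max_{\theta\in\Theta_\eta}\ \min_{\theta'\in\Theta_\eta}\ \hat f_{\theta,\theta'}.$$
It uses no threshold and does not depend on $L$, $Q$ or $q$.

**Remark 4.** The max–min aggregation of pairwise estimators is taken from [6]. For linear charts one could use $\mathsf c=(1-\mathsf x)^m(1-\mathsf y)^m$. This gives kernels of the form $K+K'-K*K'$, which involve the convolved kernels of [3]. Lemma 2 replaces commutativity. Its proof is the standard argument for monic common multiples over a Noetherian ring (compare [8]). The approximation of noncommuting flows by a nilpotent group is in the spirit of [9].

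## 3 Proof of (U.B.)

### 3.1 Method

We control the bias and the noise separately.

**Lemma 3.** *Let $f\in\Sigma(\{\theta^f\})$ with $\theta^f\in\Theta$, and let $\theta\in\Theta_\eta$ represent $\theta^f$. For every $\theta'\in\Theta_\eta$,*
$$\Big|\int K^{\theta,\theta'}f-f(0)\Big|+\Big|\int K^{\theta',\theta}f-f(0)\Big|\le C\eta.$$

**Lemma 4.** *The densities $K_w^{\theta,\theta'}$ exist and are bounded by $C/V$. In particular $\|K^{\theta,\theta'}\|_2\le CV^{-1/2}$. Moreover,*
$$\mathbb E\max_{\theta,\theta'\in\Theta_\eta}|\xi(K^{\theta,\theta'})|\le C\sqrt{\frac{1+\ln N}{V}}.$$

Lemma 4 is the step that yields the right price. A kernel depends on the two charts well outside their windows, and a union bound over $\Theta_\eta$ would give $\ln1/\varepsilon$ in place of $1+\ln N$. We show that the distant parts of the kernels are spread so thinly that their variety costs only a constant.

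### 3.2 Proof

Let $f$ and $\theta$ be as in Lemma 3. By the definition of the estimator,
$$\min_{\theta'}\hat f_{\theta,\theta'}\le\hat f_\Theta\le\max_{\theta'}\hat f_{\theta',\theta}.$$
Lemma 3 then gives
$$|\hat f_\Theta-f(0)|\le C\eta+\varepsilon\max_{\theta',\theta''\in\Theta_\eta}|\xi(K^{\theta',\theta''})|.$$
By (3), $\varepsilon V^{-1/2}\le\eta/\sqrt\ell$ and $1+\ln N\le C\ell$. Lemma 4 and (T3) provide a constant $C_1$ such that
$$\mathbb P_f\Big(|\hat f_\Theta-f(0)|>C_1\eta\big(1+v/\sqrt\ell\big)\Big)\le2e^{-v^2/2}\qquad(v\ge0).\tag{5}$$
Integrating this bound proves (U.B.). ∎

## 4 Proof of (L.B.)

### 4.1 Method

As in [7], we compare the zero signal with a uniform mixture of bumps, through the second moment of the likelihood ratio. Our bumps need not be nearly orthogonal, but Lemma 1(b) shows that few pairs have a large overlap.

### 4.2 Notations

Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\phi(0)=1$. For $0<\varkappa\le1$, put
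$$F_\beta(u)=\varkappa\eta\prod_i\phi(u_i/h_i).$$
An increment of $\phi^{(m_i)}$ over a step $v$ is at most $C\min(1,|v|)\le C|v|^{\beta_i-m_i}$. Also $\eta h_i^{-\beta_i}=1$. Hence, if $\varkappa$ is a small enough constant, $F_\beta\in H(\beta,L)$ and $\|F_\beta\|_\infty\le Q$.

Let $\theta^k=(\beta^k,\Phi^k)$, $1\le k\le N$, be an $\eta$-separated subset of $\Theta$. Put $f_0=0$ and $f_k=F_{\beta^k}\circ\Phi^k$. These functions belong to $\Sigma(\Theta)$, and $f_k(0)=\varkappa\eta$ for $k\ge1$. Write $\mathbb P_k=\mathbb P_{f_k}$ and
$$Z=\frac1N\sum_{k=1}^N\frac{d\mathbb P_k}{d\mathbb P_0}.$$

### 4.3 Proof

Using (3), we have
$$\mathbb E_0Z^2=\frac1{N^2}\sum_{k,l=1}^N\exp\frac{\langle f_k,f_l\rangle}{\varepsilon^2},\qquad\frac{\langle f_k,f_l\rangle}{\varepsilon^2}\le2^d\varkappa^2\ell\,\frac{|\Omega_{\theta^k}\cap\Omega_{\theta^l}|}{V}.$$
If the intersection has measure less than $V/\ell$, the exponent is at most $2^d$. By Lemma 1(b), for each $k$ there are at most $C\ell^C$ remaining indices $l$. For these, the exponent is at most $C\varkappa^2\ell\le\frac12(1+\ln N)$, provided $\varkappa$ is small. Thus
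$$\mathbb E_0Z^2\le e^{2^d}+C(1+\ln N)^CN^{-1/2}\le C_2.$$

Let $\tilde f$ be any estimator, and let $A=\{|\tilde f|\ge\varkappa\eta/2\}$. If $\mathbb P_0(A)\ge1/(4C_2)$, the risk at $f_0$ gives (L.B.). Otherwise, the Cauchy–Schwarz inequality gives
$$\frac1N\sum_{k=1}^N\mathbb P_k(A)=\mathbb E_0[Z\mathbf 1_A]\le\frac12.$$
Then, for some $k\ge1$, the error at $f_k$ is at least $\varkappa\eta/2$ with probability at least $1/2$. This proves (L.B.). ∎

## 5 Proof of Theorem 2 and of the corollaries

We bound $N_\Theta(\eta)$ for a general small level $\eta$, and then take $\eta=\tilde\eta_\varepsilon$.

### 5.1 Proof of Theorem 2(i)

Let $\Phi$ be $\beta$-compatible with $\Phi^0$, and put $G=\Phi\circ(\Phi^0)^{-1}$. The Taylor polynomial of $G_i$ contains only nonconstant monomials $u^\alpha$ with $\eta^{|\alpha|_\beta}\le h_i$. By (1), it follows that $|G_i|\le Cc_1h_i$ on $c_1B_\beta$ for every $c_1\le1$. For a small constant $c_1$, this yields
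$$(\Phi^0)^{-1}(c_1B_\beta)\subset\Omega_{(\beta,\Phi)}.$$

Partition $\mathcal B(\gamma)$ into at most $C(\ln1/\eta)^d$ cells on which each $1/\beta_i$ varies by at most $1/\ln(1/\eta)$. If $\beta$ and $\beta^0$ lie in the same cell, then $e^{-1}B_{\beta^0}\subset B_\beta$. Hence $\Omega_{(\beta,\Phi)}$ meets $\Omega_{(\beta^0,\Phi^0)}$ in measure at least $cV$. By Lemma 1(b), each cell contributes at most $C$ members to a separated family. So $N_\Theta(\eta)\le C(\ln1/\eta)^d$.

For the reverse bound, put $\Delta=1/\gamma-1/\bar b>0$. For $\tau\in[0,\Delta]$, define $\beta(\tau)\in\mathcal B(\gamma)$ by
$$1/\beta_1=1/b_1+\tau,\qquad1/\beta_2=1/b_2+\Delta-\tau,\qquad\beta_i=b_i\quad(i\ge3).$$
Then $|B_{\beta(\tau)}\cap B_{\beta(\tau')}|=\eta^{|\tau-\tau'|}V$. So $(\beta(\tau),\Phi^0)$ and $(\beta(\tau'),\Phi^0)$ are separated once $|\tau-\tau'|\ge C/\ln(1/\eta)$. This gives $N_\Theta(\eta)\ge c\ln1/\eta$. ∎

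### 5.2 Proof of Theorem 2(ii)

The upper bound follows from Lemma 1(c). For the lower bound, we construct a continuous function of the chart that varies little between charts that are not separated.

Let $\Phi^*\in\mathcal C$ violate compatibility in its $i$-th component, and let $\varphi$ be the Taylor polynomial of $\Phi_i^*$. Let $\mathcal P$ be the space of polynomials of degree less than $s$, with the Euclidean norm of the coefficients. Let $\mathcal P_0\subset\mathcal P$ be spanned by the monomials with $|\alpha|_\beta\ge1/\beta_i$.

For $P\in\mathcal P$, let $T_\Phi P$ be the Taylor polynomial of $P\circ\Phi^{-1}$. The linear maps $T_\Phi$ and $T_\Phi^{-1}$ are uniformly bounded, and they depend continuously on the Taylor polynomial of $\Phi$. The function
$$D(\Phi)=\operatorname{dist}(\varphi,T_\Phi^{-1}\mathcal P_0)$$
is therefore continuous in the same sense. We have $D(\Phi^*)=0$, because $T_{\Phi^*}\varphi=u_i$. We have $D(\Phi^0)>0$, by the choice of $i$. By connectedness, $D$ takes on $\mathcal C$ every value in $[0,D(\Phi^0)]$.

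Suppose that $(\beta,\Phi)$ and $(\beta,\Psi)$ are not separated. Let $P$ be the orthogonal projection of $\varphi$ on $T_\Phi^{-1}\mathcal P_0$, so that $\|P\|\le C$. By Taylor's formula and (1), $|P|\le Ch_i$ on $\Omega_{(\beta,\Phi)}$. Hence $|T_\Psi P|\le Ch_i$ on the image under $\Psi$ of the intersection of the two windows. This image is a subset of $B_\beta$ of measure at least $cV$. By (T1), the bound extends to $B_\beta$, with a larger constant.

Rescaling $B_\beta$ to $[-1,1]^d$ shows that the coefficient of $u^\alpha$ in $T_\Psi P$ is at most $C\eta^{1/\beta_i-|\alpha|_\beta}$ in absolute value. Thus
$$\operatorname{dist}(T_\Psi P,\mathcal P_0)\le C\eta^\nu,\qquad\nu=\min\{1/\beta_i-|\alpha|_\beta:\ |\alpha|_\beta<1/\beta_i\}>0.$$
It follows that $D(\Psi)\le D(\Phi)+C\eta^\nu$, and the same holds with $\Phi$ and $\Psi$ exchanged. Charts whose values of $D$ are spaced by $2C\eta^\nu$ are therefore separated. So $N_\Theta(\eta)\ge cD(\Phi^0)\eta^{-\nu}$. ∎

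### 5.3 Proof of the corollaries

*Corollary 1.* The elements of $\mathcal B(\gamma)$ are given by $1/\beta_l=1/b_l+\tau_l$, with $\tau_l\ge0$ and $\sum_l\tau_l=\Delta$. So the maximum in the statement is the largest ratio $\beta_j/\beta_i$ on $\mathcal B(\gamma)$.

If this ratio is at most $k+1$, every multi-index of order at least $k+1$ satisfies $|\alpha|_\beta\ge1/\beta_i$ for all $i$ and $\beta$. Theorem 2(i) then applies with $\Phi^0=\mathrm{id}$.

Otherwise, choose $\beta$ and $i\ne j$ with $(k+1)/\beta_j<1/\beta_i$. Let $\psi$ be smooth and compactly supported, with $\psi(v)=v^{k+1}$ near $0$. For small $\tau_0$, the maps $z\mapsto z+\tau\psi(z_j)e_i$, $0\le\tau\le\tau_0$, form a connected set of admissible charts. Those with $\tau>0$ are not $\beta$-compatible with the identity, so Theorem 2(ii) applies. ∎

*Corollary 2.* Let $\Theta_k$ be the union of the members of the collection whose price lies in $[2^k,2^{k+1})$. We omit the empty $\Theta_k$, and finitely many remain. They increase with $k$. Every finite subset of $\Theta_k$ lies in one of the members forming it, so the price of $\Theta_k$ also lies in $[2^k,2^{k+1})$.

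Let $I_k$ be the interval with centre $\hat f_{\Theta_k}$ and radius $C_1\eta_\varepsilon(\Theta_k)$. Define $\hat f$ by starting from $0$ and projecting successively on the $I_k$, in increasing order of $k$.

Let $f\in\Sigma(\Theta_k)$, and put $\zeta_j=\operatorname{dist}(f(0),I_j)$. Projections on intervals are 1-Lipschitz, so
$$|\hat f-f(0)|\le2C_1\eta_\varepsilon(\Theta_k)+\sum_{j\ge k}\zeta_j.$$
For $j\ge k$, inequality (5) gives
$$(\mathbb E_f\zeta_j^q)^{1/q}\le C\eta_\varepsilon(\Theta_j)\,\ell_\varepsilon(\Theta_j)^{-1/2}\le C\tilde\eta_\varepsilon2^{-j/(4\gamma+2)}.$$
These bounds sum to at most $C\tilde\eta_\varepsilon$. Every member forming $\Theta_k$ has a rate of the order of $\eta_\varepsilon(\Theta_k)\ge\tilde\eta_\varepsilon$, and the result follows. ∎

### 5.4 Intermediate prices

Fix $\beta\in\mathcal B(\gamma)$ with $\beta_i<\beta_j$, and take the charts $z\mapsto z+\tau z_je_i$ with $\tau\in T\subset[0,1]$. The ratio of the intersection of two windows to their union is a continuous function of $|\tau-\tau'|h_j/h_i$, decreasing from $1$ to $0$. So $N_\Theta(\eta)$ is the packing number of $T$ at scale $\delta=c\eta^{1/\beta_i-1/\beta_j}$.

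Let $T=\{\exp(-(\ln n)^{1/a}):n\ge1\}$, with $0<a<1$. At most $\exp((\ln1/\delta)^a)$ of its points are at least $\delta$. There are $n_\delta=\lfloor\exp((\frac12\ln1/\delta)^a)\rfloor$ points that are at least $\sqrt\delta$. Their gaps are at least a constant times $\sqrt\delta/n_\delta$, which exceeds $\delta$ for small $\delta$. Hence $\ell_\varepsilon(\Theta)\asymp(\ln1/\varepsilon)^a$.

## A Proof of Lemma 1

**Step 1: proof of (a).** Write $\theta^0=(\beta^0,\Phi^0)$, with bandwidths $h_i^0$. Let $G=\Phi_i^0\circ\Phi^{-1}$, and let $P$ be its Taylor polynomial. By (1), for $R\ge1$,
$$|G-P|\le C(Rr)^s\le CR^sh_i^0\qquad\text{on }RB_\beta.$$
The set $E=\Phi(\Omega_\theta\cap\Omega_{\theta^0})\subset B_\beta$ has measure at least $c\delta V$. On $E$ we have $|G|\le h_i^0$, hence $|P|\le Ch_i^0$. Applying (T1) in $RB_\beta$ gives $|G|\le C\delta^{-s}R^{ds}h_i^0$ on $RB_\beta$. Evaluate this at $\Phi(z)$, with $R=\rho_\theta(z)$.

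**Step 2: a packing bound.** We use primes for quantities at level $\eta'$. We claim that an $\eta'$-separated family whose windows $\Omega_\theta(\eta')$ all lie in a measurable set $A$ has at most $C(|A|/V')^C$ members.

We may assume that $A\subset U'$. Let $\tilde\Phi$ be the Taylor polynomial of $\Phi$, and put $S_\theta=\{\tilde\Phi\in B'_\beta\}\in\mathcal S$. By (1), $|\Phi_i-\tilde\Phi_i|\le C(\eta')^\kappa h_i'$ on $U'$. So $\Phi$ maps $(S_\theta\triangle\Omega_\theta(\eta'))\cap U'$ into
$$\big(1+C(\eta')^\kappa\big)B'_\beta\setminus\big(1-C(\eta')^\kappa\big)B'_\beta.$$
The former set therefore has measure at most $C(\eta')^\kappa V'$.

Separated windows have a symmetric difference of measure at least $cV'$. Hence $|(S_\theta\triangle S_{\theta'})\cap A|\ge cV'/2$ for small $\eta'$. The claim follows from (T2), with $\mu$ uniform on $A$.

**Step 3: proof of (b) and (c).** For the parameters counted in (b), part (a) gives
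$$\Omega_\theta(\eta')\subset\{\rho_\theta\le\lambda^{1/\gamma}\}\subset A:=\{\rho_{\theta^0}\le C\delta^{-s}\lambda^{ds/\gamma}\}.$$
By (2), $|A|\le C(\lambda/\delta)^CV$. Also $V'\ge\lambda^{-1/\gamma}V$. Step 2 now proves (b).

Step 2 with $\eta'=\eta$ and $A=U$ gives the first bound in (c). For the second, take an $\eta$-separated subset of $\Theta$ of cardinality $N_\Theta(\eta)$. By maximality, every window of $\Theta$ meets one of its windows in measure at least $cV$. Apply (b) to each of its members. ∎

## B Proof of Lemma 2

The group $\Gamma=\mathbb F/\mathbb F_s$ is finitely generated and nilpotent. Since $s\ge2$, the degree is well defined on $\Gamma$. Let $\Gamma_0$ be its kernel, and put $R=\mathbb Z[\Gamma]$ and $R_0=\mathbb Z[\Gamma_0]$. By (T4), $R_0$ is left Noetherian. Consider the left $R$-module
$$M=R/R(\mathsf x-1)^m\ \oplus\ R/R(\mathsf y-1)^m.$$

Every element of $\Gamma$ has the form $g\mathsf x^j$, with $g\in\Gamma_0$ and $j\in\mathbb Z$. The polynomial $(\mathsf x-1)^m$ has leading and constant coefficients $\pm1$. So, modulo this polynomial, every $\mathsf x^j$ is an integer combination of $1,\mathsf x,\dots,\mathsf x^{m-1}$. The first summand of $M$ is thus finitely generated over $R_0$. The same argument with $\mathsf y$ applies to the second. Hence $M$ is a Noetherian $R_0$-module.

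Let $\mathsf e=(1,1)\in M$. The increasing chain of submodules $\sum_{0\le j<n}R_0\mathsf x^j\mathsf e$ stabilizes. So there are $n\ge1$ and $r_j\in R_0$ with $\mathsf x^n\mathsf e=\sum_{0\le j<n}r_j\mathsf x^j\mathsf e$. The element
$$1-\sum_{0\le j<n}\mathsf x^{-n}r_j\mathsf x^j$$
annihilates $\mathsf e$. It therefore belongs to both $R(\mathsf x-1)^m$ and $R(\mathsf y-1)^m$. Every group element in the sum has degree $j-n\ne0$.

Finally, lift these identities to $\mathbb Z[\mathbb F]$. The kernel of $\mathbb Z[\mathbb F]\to R$ is $\mathcal N$. ∎

## C Proof of Lemma 3

Write $\theta^f=(\beta^f,\Phi^f)$ and $f=F\circ\Phi^f$. Here the integers $m_i$ refer to $\beta^f$. By construction,
$$f(0)-\int K^{\theta,\theta'}f=\mathbb E_{x,y}\,(\mathsf cf)(0).$$

**Step 1: polynomial approximation.** On any box with half-sides $k_i$, there is a polynomial $P$, of degree at most $m_i$ in each $u_i$, such that
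$$|F-P|\le C\sum_ik_i^{\beta_i^f}.\tag{6}$$
Indeed, let $\Pi_i$ be Lagrange interpolation in $u_i$ at $m_i+1$ equally spaced nodes of the corresponding side. Its norm for the supremum on the box is at most $C$. Taylor's formula on lines gives $|(1-\Pi_i)F|\le Ck_i^{\beta_i^f}$. Take $P=\Pi_1\cdots\Pi_dF$ and use
$$1-\Pi_1\cdots\Pi_d=\sum_i\Pi_1\cdots\Pi_{i-1}(1-\Pi_i).$$

The total degree of $P$ is less than $m$, so every $m$-th difference $\Delta_x^mP$ vanishes. By (4), and by (6) with $k_i=em\,\eta^{1/\beta_i^f}$, we get
$$|\Delta_x^mF(u)|\le C\eta\qquad(u\in\mathbb R^d,\ x\in B_\beta).\tag{7}$$

**Step 2: Hölder continuity.** We may assume that $|F|\le C$ on $[-2,2]^d$. This is clear if $Q<\infty$. If $Q=\infty$, subtract the polynomial $P$ given by (6) on that cube. The difference still belongs to $H(\beta^f,L)$. In this case all charts are linear, so $\mathsf x$ and $\mathsf y$ act by translations and $\mathcal N$ acts as zero. Also $(\mathsf x-1)^m$ annihilates the polynomial $P\circ\Phi^f$. The subtraction therefore does not change $\mathsf cf$.

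It follows that
$$|F(u)-F(u')|\le C|u-u'|^{\gamma_1}\qquad\text{on }[-1,1]^d.\tag{8}$$
In a direction with $\beta_i^f\le1$, this holds by definition. In a direction with $\beta_i^f>1$, the Taylor polynomial of degree $m_i$ of $v\mapsto F(u+ve_i)$ is bounded by $C$ on $[-1,1]$. Its coefficient $\partial_iF(u)$ is then bounded too.

**Step 3: long commutators.** We show that, for a fixed $v\in\mathbb F_s$,
$$|z\cdot v-z|\le C_v(|z|+|x|+|y|)^s.\tag{9}$$
Let $\mathcal A$ be the algebra of polynomials in $(z,x,y)$, truncated to degree $s-1$. Let $I$ be the ideal generated by the coordinates of $x$ and $y$, so that $I^s=0$. Substituting $z\cdot w$ for $z$ and taking Taylor polynomials defines a representation $\pi$ of $\mathbb F$ by automorphisms of $\mathcal A$.

These automorphisms fix $x$ and $y$. They are the identity modulo $I$, because $z\cdot w=z$ when $x=y=0$. Hence $(\pi(w)-1)I^k\subset I^{k+1}$ for all $k\ge0$. Now use the identity
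$$(1+A)^{-1}(1+B)^{-1}(1+A)(1+B)-1=(1+A)^{-1}(1+B)^{-1}(AB-BA).$$
By induction on $j$, it gives $(\pi(v)-1)I^k\subset I^{k+j}$ for $v\in\mathbb F_j$. Thus $\pi(v)=1$ for $v\in\mathbb F_s$. The Taylor polynomial of $z\cdot v-z$ vanishes, which proves (9).

**Step 4: conclusion.** Put $g=F\circ\Phi$. By (4), (8) and (1), $|f-g|\le Cr^{s\gamma_1}\le C\eta$ on $U$. It is therefore enough to bound $(\mathsf cg)(0)$. By Lemma 2, this is a fixed finite linear combination of terms of the following two kinds:
$$\big(w(\mathsf x-1)^mg\big)(0)=\Delta_x^mF\big(\Phi(0\cdot w)\big),$$
$$\big((wv-w)g\big)(0)=g\big((0\cdot w)\cdot v\big)-g(0\cdot w),\qquad v\in\mathbb F_s.$$
Terms of the first kind are bounded by $C\eta$, by (7). For the second kind, $|0\cdot w|\le Cr$, so (9), (8) and (1) give the bound $Cr^{s\gamma_1}\le C\eta$.

For $K^{\theta',\theta}$, the chart $\Phi$ is attached to $\mathsf y$. The same proof applies with the second identity of Lemma 2. ∎

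## D Proof of Lemma 4

It is enough to treat one word $w\in\mathcal W$. Its degree is nonzero, so one of the two generators has a nonzero exponent sum $j$ in $w$. We assume that it is $\mathsf x$. The other case follows by exchanging the roles of the two parameters.

**Step 1: the density.** Put $A(x,y)=\Phi(0\cdot w)/j$. When $y=0$, the generator $\mathsf y$ acts trivially, so $A(x,0)=x$. The second derivatives of $A$ are bounded. Hence $\|\partial_xA-\mathrm{Id}\|\le C|y|\le1/2$ for all $x$ and all $|y|\le c$.

By the contraction principle, the equation $0\cdot w=z$ has a unique solution $x=\chi(z,y)$. By the implicit function theorem, $\chi$ has bounded derivatives of orders $1,\dots,s$, and
$$\chi(z,0)=\Phi(z)/j,\qquad c\le|\det\partial_z\chi|\le C.$$
A change of variables gives
$$K_w^{\theta,\theta'}(z)=V^{-1}\,\mathbb E_y\big[\mathbf 1\{\chi(z,y)\in B_\beta\}\,|\det\partial_z\chi(z,y)|\big]\le C/V.$$

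**Step 2: reduction to polynomial inequalities.** Let $\tilde\chi$ be the Taylor polynomial of $\chi$ in $(z,y)$. Put
$$J=|\det\partial_z\chi(0,0)|,\qquad g(z)=\mathbf 1_U(z)\,\mathbb P_y\big(\tilde\chi(z,y)\in B_\beta\big).$$
On $U\times B_{\beta'}$ we have $|\chi_i-\tilde\chi_i|\le C\eta^\kappa h_i$, and the Jacobian differs from $J$ by at most $Cr$.

For each $y\in B_{\beta'}$, the set $\{z:\chi(z,y)\in B_\beta\}$ lies in $U$ and has measure at most $CV$. As in Appendix A, Step 2, it differs from $\{z\in U:\tilde\chi(z,y)\in B_\beta\}$ by a set of measure at most $C\eta^\kappa V$. Therefore $\int g\le CV$ and
$$\|VK_w^{\theta,\theta'}-Jg\|_2^2\le C\|VK_w^{\theta,\theta'}-Jg\|_1\le C(\eta^\kappa+r)V.$$
There are at most $C\eta^{-C}$ pairs $(\theta,\theta')$. By (T3),
$$\mathbb E\max_{\theta,\theta'}|\xi(VK_w^{\theta,\theta'}-Jg)|\le C\sqrt{(\eta^\kappa+r)V\ln(1/\eta)}\le C\sqrt V.$$
Since $J\le C$, it remains to prove that
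$$\mathbb E\max_{\theta,\theta'}|\xi(g)|\le C\sqrt{V(1+\ln N)}.\tag{10}$$

**Step 3: decay away from the window.** We claim that
$$g(z)\le C\rho_\theta(z)^{-1/s}.\tag{11}$$
Since $g\le\mathbf 1_U$, we may assume that $z\in U$ and $\rho:=\rho_\theta(z)\ge2|j|$. Choose $i$ with $|\Phi_i(z)|=\rho h_i$. The polynomial $P(y)=\tilde\chi_i(z,y)/h_i$ satisfies
$$|P(0)|\ge\rho/|j|-1\ge\rho/(2|j|).$$
Let $E=\{y\in B_{\beta'}:|P(y)|\le1\}$, so that $g(z)\le|E|/V$. If $|E|>0$, then (T1) gives $\rho/(2|j|)\le(4dV/|E|)^s$. This proves (11).

**Step 4: chaining on shells.** Take an $\eta$-separated subset of $\Theta$ of cardinality $N$. Assign each $\theta\in\Theta_\eta$ to a member $\theta^0$ of this subset with $|\Omega_\theta\cap\Omega_{\theta^0}|\ge cV$. Let $\mathcal G(\theta^0)$ be the set of functions $g$ for which $\theta$ is assigned to $\theta^0$ and $\theta'\in\Theta_\eta$ is arbitrary. By (11) and Lemma 1(a), all these functions satisfy
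$$0\le g\le C\rho_{\theta^0}^{-p},\qquad p=1/(ds^2).$$

For $k\ge0$, let $D_k=U\cap\{2^k\le\rho_{\theta^0}<2^{k+1}\}$. We ignore the shells of measure zero. By (2), $|D_k|\le C2^{kd}V$. Moreover,
$$\|g\mathbf 1_{D_k}\|_2^2\le\Big(\sup_{D_k}g\Big)\int g\le C2^{-pk}V=:\sigma_k^2.$$

Rescale $y$ to a variable $\omega$ that is uniform on $[-1,1]^d$. On $U$, each $g$ then has the form $g(z)=\mathbb P_\omega((z,\omega)\in S)$ with $S\in\mathcal S$. Let $\mu$ be uniform on $D_k\times[-1,1]^d$. For two such functions,
$$\|(g-g')\mathbf 1_{D_k}\|_2^2\le\int_{D_k}|g-g'|\le|D_k|\,\mu(S\triangle S').$$
By (T2), the family $\{g\mathbf 1_{D_k}:g\in\mathcal G(\theta^0)\}$ has packing numbers
$$M(\tau)\le C\big(1+2^{kd}V/\tau^2\big)^C.$$
The entropy integral in (T3) is thus at most $C\sigma_k\sqrt{1+k}$. Summing over the shells, we obtain
$$\mathbb E\max_{g\in\mathcal G(\theta^0)}|\xi(g)|\le C\sqrt V\sum_{k\ge0}2^{-pk/2}\sqrt{1+k}\le C\sqrt V.$$

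There are at most $N$ sets $\mathcal G(\theta^0)$, and $\|g\|_2\le C\sqrt V$ on each of them. The last assertion of (T3) gives (10). ∎
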